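\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Noiseless variations of the Gini index]{On the variations of the Gini index that are free of sampling noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when an inequality index can vary between two dates while the panel estimator of the variation has zero asymptotic variance. Income distributions are taken continuous and without gaps. Among the smooth additive and rank-weighted relative indices, the generalized entropy indices are the only ones for which this never happens. For the Gini index we find, for each initial distribution, the exact set of values that can be reached in this way. It contains a neighborhood of the initial value $G$ unless the incomes of the richest fraction $1-G$ of the population are symmetrically distributed. The estimator of such a variation converges at the exact rate $n$, and a faster rate occurs only when all incomes grow in the same proportion. The usual poverty indices, in contrast, never vary without noise.
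\end{abstract}

\maketitle

\section{INTRODUCTION AND MOTIVATION}

In this paper, we ask how accurate a panel can be. When the same households are observed twice, the sampling errors made on an index at the two dates may offset each other. They do so entirely when all incomes grow in the same proportion, but then inequality does not move. Can they cancel while the index really changes? We begin with what is known, and then describe the answer.

The asymptotic normality of the empirical Gini index goes back to Hoeffding \cite{hoeffding}. Its influence function was studied by Monti \cite{monti}, and Davidson \cite{davidson} gave a convenient standard error. Dependent samples were considered by Zheng and Cushing \cite{zc} and, for the Theil-like indices, by Mergane and Lo \cite{ml}. Mergane, Lo and Kpanzou \cite{mlk} obtained the joint Gaussian limit for the variations $\Delta GI$ of the Gini index and $\Delta J$ of an index from the Generalized Poverty Index (GPI) class, and the limit for the ratio $R=\Delta J/\Delta GI$. Their variance $\sigma^2_{\Delta GI}$ is a signed sum of integrals involving the copula of the two incomes. More recently, Dufour and He \cite{dh} treated general asymptotically linear indices. They point out that even the sign of the covariance between the two dates is hard to predict, because influence functions are not monotone.

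Confidence intervals based on these limits require a positive variance. To our knowledge, it has not been asked when the variance vanishes. Let us call a variation \emph{noiseless} when it does. We prove the following.

\begin{enumerate}
\item The values to which the Gini index can be moved noiselessly from a given distribution are described by one explicit integral inequality (Theorems \ref{theoA} and \ref{theoB}). From every unbounded distribution, the index can be moved both up and down. From the uniform law on $[0.7,1.3]$, it can be moved from $0.1$ to any value up to $0.87$.
\item The estimation error of $\Delta GI$ is of order $n^{-1/2}$, or of order $n^{-1}$, or identically zero. The last case is exactly proportional growth (Theorem \ref{theoC}).
\item Within the additive and the rank-weighted families, the absence of nonzero noiseless variations characterizes the generalized entropy indices (Theorem \ref{theoD}). This is the class that Shorrocks \cite{shorrocks} characterized by decomposability.
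\item The Sen, Kakwani, Shorrocks and Foster--Greer--Thorbecke indices never vary noiselessly, and a nonzero noiseless variation of the Gini index forces noise into them (Theorem \ref{theoE}).
\end{enumerate}

Three ingredients are known. The rank $(1+G)/2$, above which an extra unit of income raises the Gini index $G$, appears in Hoffmann \cite{hoffmann} and in Lambert and Lanza \cite{ll}, who also treat other indices. Quadratic Gaussian limits for degenerate statistics are due to von Mises \cite{mises}. Finally, the non-degeneracy statement in Theorem \ref{theoC} is related to the description of the pairs with distance correlation one by Sz\'ekely, Rizzo and Bakirov \cite{srb}. Our kernel has an additional term, of rank at most two, and needs its own argument.

Section \ref{sec2} solves an inverse problem at a fixed date. Section \ref{sec3} applies it to two dates and finds the rates of convergence. The other indices are treated in Section \ref{sec4}, and Section \ref{sec5} concludes.

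\subsection{Notations and Probability Space}

Let $(X,Y)$ be the incomes of a household at the two dates, with law $P$ and margins $F_1,F_2$. We observe $n$ independent copies of $(X,Y)$. For an index $I$, put $\Delta I=I(F_2)-I(F_1)$, and let $\Delta I_n$ be the same quantity computed from the empirical margins. We denote by $\G$ the functional Brownian bridge, that is, the centered Gaussian process on $L^2(P)$ with the covariance of $P$.

The inequality indices below are scale invariant, so we divide each income by its mean. Proportional growth then reads $Y=X$. Let $\D$ be the set of continuous distribution functions on $[0,\infty)$ with mean $1$ and finite variance, whose support is an interval. \emph{The normalized margins are always assumed to belong to $\D$.} This rules out trivial examples, such as two-point laws whose influence function takes the same value at both atoms.

Let $\psi_F$ be the centered influence function of $I$ at $F$, and write $\psi_i=\psi_{F_i}$. For all the indices considered here, the usual delta method gives
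\begin{equation}\label{clt}
\sqrt n\,(\Delta I_n-\Delta I)\to_d\mathcal N(0,\sigma^2_{\Delta I}),\qquad
\sigma^2_{\Delta I}=\E\big(\psi_2(Y)-\psi_1(X)\big)^2 .
\end{equation}
So the variation is noiseless if and only if $\psi_1(X)=\psi_2(Y)$ a.s. We call the law of $\psi_F(X)$, for $X\sim F$, the \emph{noise law} of $F$. Then
\begin{equation}\label{same}
\begin{gathered}
\text{some copula makes the passage from $F_1$ to $F_2$ noiseless}\\
\text{if and only if $F_1$ and $F_2$ have the same noise law.}
\end{gathered}
\end{equation}
Necessity is clear. For sufficiency, draw $W$ from the common noise law, and then draw $X$ and $Y$ from their conditional laws given $\psi_1(X)=W$ and $\psi_2(Y)=W$.

\section{The noise law of the Gini Index}\label{sec2}

For $F\in\D$, the Gini index and its influence function are
\begin{equation}\label{psi}
G=GI(F)=\int F(1-F)\,dx,\qquad \psi(x)=\E|x-X|-G(1+x).
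\end{equation}
We use this formula for all real $x$. We have $0<G<1$ and
\begin{equation}\label{dpsi}
\psi(0)=1-G,\qquad \psi'(x)=2F(x)-1-G .
\end{equation}
Thus $\psi$ decreases strictly up to the income $\xi$ of rank $(1+G)/2$, then increases strictly. It is strictly convex on the support of $F$. The noise law has mean zero, a finite variance and a continuous distribution function $S$. Its support is an interval, with end points $m=\psi(\xi)<0<M\le\infty$.

Let us fix such an $S$ and look for all the members of $\D$ having this noise law and a prescribed Gini index $\gamma\in(0,1)$. Put
\[
p=\frac{1+\gamma}2,\qquad q=\frac{1-\gamma}2 .
\]
A given level of influence may be reached from below or from above $\xi$, and the only freedom lies in how the households are shared between the two sides. We call \emph{split} a pair $(\ell,r)$ of continuous nondecreasing functions on $[m,\infty)$, positive on $(m,\infty)$, such that
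\[
\ell+r=S,\qquad \ell(t)=p\ \text{ for } t\ge 2q .
\]
A split is determined by $r$, and $r(\infty)=q$. It is \emph{strict} if $\ell$ is strictly increasing on $\{\ell<p\}$ and $r$ is strictly increasing on $\{r<q\}$. Its \emph{cost} is
\begin{equation}\label{cost}
\begin{aligned}
\cost(r)&=\frac12\int_m^\infty\Big\{\frac{(p-\ell)(q+\ell)}{\ell}+\frac{(p+r)(q-r)}{r}\Big\}\,dt\\
&=\frac12\int_m^\infty\Big\{pq\Big(\frac1\ell+\frac1r\Big)-S\Big\}\,dt .
\end{aligned}
\end{equation}
We first state a representation lemma.

\begin{lemma}
The formulas
\[
\ell(t)=\mathbb P(\psi(X)\le t,\ X<\xi),\qquad r(t)=\mathbb P(\psi(X)\le t,\ X>\xi)
\]
define a bijection from the set of $F\in\D$ with noise law $S$ and Gini index $\gamma$ onto the set of strict splits of cost $\gamma$.
\end{lemma}

\begin{proof}
Take such an $F$. For $t>m$, let $x_-(t)<\xi<x_+(t)$ be the two real solutions of $\psi(x)=t$. Then
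\begin{equation}\label{Fx}
F(x_-(t))=p-\ell(t),\qquad F(x_+(t))=p+r(t).
\end{equation}
By \eqref{dpsi} we have $x_-(2q)=0$, $x_-'=-1/(2\ell)$ and $x_+'=1/(2r)$. Hence $\ell(2q)=p$ and
\begin{equation}\label{xpm}
\xi=\int_m^{2q}\frac{ds}{2\ell(s)},\qquad
x_-(t)=\xi-\int_m^t\frac{ds}{2\ell(s)},\qquad
x_+(t)=\xi+\int_m^t\frac{ds}{2r(s)} .
\end{equation}
So $(\ell,r)$ is a split, and it determines $F$. It is strict because the support of $F$ is an interval. The substitutions $x=x_\pm(t)$ turn $\int F(1-F)\,dx$ into the first line of \eqref{cost}, so the cost is $\gamma$.

Conversely, take a strict split of cost $\gamma$. Since the cost is finite, $1/\ell$ and $1/r$ are integrable near $m$. Formulas \eqref{xpm} and \eqref{Fx} then define a continuous distribution function $F$, with $F(0)=0$, whose support is an interval. The same substitutions give $\int F(1-F)\,dx=\gamma$.

Define $\varphi$ by $\varphi(x_\pm(t))=t$. Then $\varphi(0)=1-\gamma$, $\varphi'=2F-1-\gamma$, and $\varphi(X)$ has distribution function $S$ when $X\sim F$. As $\varphi(x)\sim 2qx$ at infinity, $X$ has a finite variance. With $\mu=\E X$, comparing derivatives and values at $0$ gives
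\[
\varphi(x)=\E|x-X|-\gamma x+1-\gamma-\mu .
\]
Since $S$ has mean zero,
\[
0=\E\varphi(X)=2\gamma-\gamma\mu+1-\gamma-\mu=(1+\gamma)(1-\mu).
\]
Therefore $\mu=1$. It follows that $F\in\D$, $GI(F)=\gamma$ and $\varphi=\psi$, and the split of $F$ is the given one.
\end{proof}

Now put $\rho=S(2q)-p$, so that $\rho\le q$. When $\rho>0$, define
\begin{equation}\label{rstar}
r_*=\max\big\{\min(S/2,\rho),\ S-p\big\},\qquad \cost_S(\gamma)=\cost(r_*).
\end{equation}

\begin{theorem}\label{theoA}
There is an $F\in\D$ with noise law $S$ and Gini index $\gamma$ if and only if $S(1-\gamma)>(1+\gamma)/2$ and one of the following holds:
\begin{enumerate}
\item[(i)] $\cost_S(\gamma)<\gamma$;
\item[(ii)] $\cost_S(\gamma)=\gamma$ and $S(1-\gamma)=1$.
\end{enumerate}
The values of $\gamma$ obtained under \textup{(i)} form an open set.
\end{theorem}

\begin{proof}
Every split has $r(2q)=\rho$, and $2q>m$. So $\rho>0$ is necessary, and we assume it from now on.

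\emph{The cheapest split.} We have $r_*=\min(S/2,\rho)$ on $[m,2q]$ and $r_*=S-p$ on $[2q,\infty)$, so $r_*$ defines a split. Every split satisfies $r\le\rho$ on the first interval and $r=S-p$ on the second. The function $r\mapsto 1/r+1/(S-r)$ is strictly convex, with its minimum at $S/2$. Hence $r_*$ is the unique pointwise minimizer of the integrand in \eqref{cost}.

If a split satisfies $\min(\ell,r)\ge cS$ with $c>0$, the first line of \eqref{cost} shows that its integrand is at most
\begin{equation}\label{dom}
\frac{1-S}{cS}.
\end{equation}
This function is integrable at infinity because $S$ has a finite mean. It is integrable near $m$ by \eqref{xpm}, applied to any member of $\D$ with noise law $S$. For $r_*$ we may take $c=\rho$. So $\cost_S$ is finite, and it is continuous on the open set $\{\gamma:\rho>0\}$ by dominated convergence. This proves the last assertion.

By the Lemma, there is no $F$ if $\cost_S(\gamma)>\gamma$. If $\cost_S(\gamma)=\gamma$, there is one exactly when $r_*$ is strict. When $\rho<q$, the function $r_*$ is constant on $\{2\rho\le S\le p+\rho\}$, so it is not strict. When $\rho=q$, that is $S(1-\gamma)=1$, we have $r_*=\min(S/2,q)$, which is strict. This settles the case of equality.

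\emph{Raising the cost.} Suppose that $\cost_S(\gamma)<\gamma$. For $0<\varepsilon\le\varepsilon_0=\rho/(p+\rho)$, the functions
\[
r_\varepsilon=\max(\varepsilon S,\ S-p),\qquad \ell_\varepsilon=\min((1-\varepsilon)S,\ p)
\]
form a strict split. Its cost tends to infinity as $\varepsilon\to0$, since $r_\varepsilon=\varepsilon S$ on $\{S\le p\}$. The function $\ell_{\varepsilon_0}$ increases strictly up to $\min(2q,M)$, and $r_{\varepsilon_0}$ increases strictly up to $M$. Beyond these respective points, every split has $\ell=p$ and $r=q$. Hence the splits $(1-\theta)r_*+\theta r_{\varepsilon_0}$, $0<\theta\le1$, are also strict.

Let $\theta$ go from $0$ to $1$, and then let $\varepsilon$ decrease from $\varepsilon_0$ to $0$. By \eqref{dom}, the cost moves continuously from $\cost_S(\gamma)$ to infinity. It therefore takes the value $\gamma$ at a strict split, and the Lemma concludes the proof.
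\end{proof}

The construction preserves absolute continuity. If one member of $\D$ with noise law $S$ has a density, then $S$ and all its splits are absolutely continuous. By \eqref{Fx} and \eqref{xpm}, all the other members then have densities.

\section{Noiseless variation of the Gini Index between two dates}\label{sec3}

For $F\in\D$, let $\mathcal A(F)$ be the set of values of $GI(F_2)$ over all laws $P$ with $F_1=F$ and $\sigma_{\Delta GI}=0$.

\begin{theorem}\label{theoB}
Let $F\in\D$ have Gini index $G$ and noise law $S$. Then $\mathcal A(F)$ is the set of the numbers $\gamma$ described in Theorem \ref{theoA}. Moreover, consider the law of $X$ given $F(X)>G$, that is, the income distribution of the richest fraction $1-G$.
\begin{enumerate}
\item[(a)] If this law is not symmetric, and in particular if $F$ has unbounded support, then $\mathcal A(F)$ contains a neighborhood of $G$.
\item[(b)] If it is symmetric, then $M\le1-G$ and $[G,1-M]\subset\mathcal A(F)\subset[G,1)$.
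\end{enumerate}
\end{theorem}

\begin{proof}
The first statement follows from \eqref{same}. Take $\gamma=G$, and let $(\ell,r)$ be the split of $F$. Its cost is $G$. So $\rho>0$ and $\cost_S(G)\le G$, with equality if and only if $r=r_*$.

If $r=r_*$, strictness gives $r=\min(S/2,q)$. Then $\ell=r$ up to the level $t_0$ at which both reach $q$. By \eqref{Fx} and \eqref{xpm}, the top mass $2q=1-G$ is symmetric about $\xi$. Thus in case (a) we have $\cost_S(G)<G$, and the last assertion of Theorem \ref{theoA} applies. A symmetric law on $[0,\infty)$ is bounded, which gives the particular case.

In case (b), the center of symmetry is the median of the top mass, which is $\xi$. By \eqref{dpsi}, $\psi$ is symmetric about $\xi$ on the range of these incomes. Hence $r=\min(S/2,q)$. Since $\ell(t_0)=q<p$, we have $t_0<2q$, so $\rho=r(2q)=q$. Therefore $M\le1-G$, $r=r_*$ and $\cost_S(G)=G$.

Now let $\gamma$ vary in $(0,1-M]$. There $S(1-\gamma)=1$, and the integrand of $2\cost_S(\gamma)$ equals
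\[
\frac{4q(1-q)}{S}-S\quad\text{if } S\le 2q,\qquad\qquad \frac{S(1-S)}{S-q}\quad\text{if } S\ge2q .
\]
This is a continuous nondecreasing function of $q\in(0,1/2)$. So $\cost_S(\gamma)-\gamma$ is strictly decreasing on $(0,1-M]$ and vanishes at $G$. Theorem \ref{theoA} gives (b).
\end{proof}

Case (a) covers the lognormal and gamma laws, and the Pareto laws with finite variance. Case (b) covers the uniform law on $[1-3G,1+3G]$, $0<G\le1/3$. For this law $M=\psi(1-3G)=G+3G^2$, so that
\[
[\,G,\ 1-G-3G^2\,]\subset\mathcal A(F).
\]
The choice $G=0.1$ gives the example of the introduction.

When the variation is noiseless, the limit in \eqref{clt} is degenerate. The next theorem gives the limit that replaces it and shows that no further degeneracy is possible.

\begin{theorem}\label{theoC}
Exactly one of the following holds.
\begin{enumerate}
\item[(i)] $\sqrt n\,(\Delta GI_n-\Delta GI)$ has a non-degenerate normal limit.
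\item[(ii)] $\psi_1(X)=\psi_2(Y)=W$ a.s., and $n(\Delta GI_n-\Delta GI)$ converges in law to
\[
\Xi=\G(W)\,\G(X-Y)+\int_0^\infty\big\{\G(\one_{X\le t})^2-\G(\one_{Y\le t})^2\big\}\,dt ,
\]
which has a positive variance.
\item[(iii)] Growth is proportional, and $\Delta GI_n=\Delta GI=0$ a.s.\ for every $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $G_i=GI(F_i)$. Let $\mathbb F_n$ and $\bar X_n$ be the empirical distribution function and the sample mean at the first date. We have $GI(\mathbb F_n)=\int\mathbb F_n(1-\mathbb F_n)\,dt/\bar X_n$ and $\bar X_n=1-\int(\mathbb F_n-F_1)\,dt$. Expanding the numerator and using \eqref{dpsi}, we get the exact identity
\begin{equation}\label{exact}
\bar X_n\,\big(GI(\mathbb F_n)-G_1\big)=\frac1n\sum_{j=1}^n\psi_1(X_j)-\int(\mathbb F_n-F_1)^2\,dt .
\end{equation}
The last integral has mean $G_1/n$. The same holds at the second date, and (i) follows when $\sigma_{\Delta GI}>0$.

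Suppose that $\sigma_{\Delta GI}=0$. The linear terms of the two identities then contribute $\bar W_n(\bar X_n-\bar Y_n)/(\bar X_n\bar Y_n)$ to $\Delta GI_n-\Delta GI$. The vector
\[
\big(W,\ X-Y,\ \one_{X\le\cdot}-F_1,\ \one_{Y\le\cdot}-F_2\big)
\]
is centered and square integrable in the Hilbert space $\mathbb R^2\times L^2(dt)^2$. The central limit theorem in that space and the continuous mapping theorem give the convergence to $\Xi$. It remains to prove that $\operatorname{Var}\Xi=0$ forces $X=Y$ a.s.

For $z=(x,y)$ in the support of $P$, put $w=\psi_1(x)=\psi_2(y)$ and $d=x-y$. Let
\[
\Gamma_i(x,x')=\int(\one_{x\le t}-F_i(t))(\one_{x'\le t}-F_i(t))\,dt .
\]
By the formula for Gaussian fourth moments, $\operatorname{Var}\Xi=2\iint K^2\,dP\,dP$, where
\[
K(z,z')=\tfrac12(wd'+w'd)+\Gamma_1(x,x')-\Gamma_2(y,y') .
\]
We have $\Gamma_i(x,x)+\Gamma_i(x',x')-2\Gamma_i(x,x')=|x-x'|$. Integrating this in $x'$ with respect to $F_i$ gives $\Gamma_i(x,x)=\psi_i(x)+G_ix$. In particular $K$ is continuous.

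If $\operatorname{Var}\Xi=0$, then $K(z,z')=0$ for all $z,z'$ in the support. Computing $K(z,z)$ and $K(z,z)+K(z',z')-2K(z,z')$, we find
\begin{gather}
wd+G_1x-G_2y=0,\label{diag}\\
|y-y'|-|x-x'|=(w-w')(d-d').\label{off}
\end{gather}

Fix a point of the support at which $w$ exceeds the common minimum of $\psi_1$ and $\psi_2$. This holds at $P$-almost every point. Choose a neighborhood on which $\psi_1$ and $\psi_2$ are strictly monotone and $w$ varies by less than $1$. In it, the support lies on the graph of a strictly monotone function. It has infinitely many points there, since $F_1$ is continuous. For two of these points with $x>x'$, put $a=x-x'$ and $\omega=w-w'$.

If the graph is decreasing, \eqref{off} reads $|y-y'|=a\,\tau(\omega)$, where $\tau(\omega)=(1+\omega)/(1-\omega)$. Three points taken in order then give
\[
(a_1+a_2)\,\tau(\omega_1+\omega_2)=a_1\tau(\omega_1)+a_2\tau(\omega_2),
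\]
where $\omega_1$ and $\omega_2$ are nonzero and of the same sign. This is impossible, because $\tau$ is strictly increasing on $(-1,1)$.

So the graph is increasing, and \eqref{off} reads $(d-d')(1+\omega)=0$. Hence $d$ is constant on this part of the support. By \eqref{diag}, $d\,\psi_1(x)$ agrees with an affine function of $x$ at three points of the support of $F_1$. Strict convexity gives $d=0$. Thus $X=Y$ a.s.
\end{proof}

In case (ii) some households must change rank. Indeed, if $F_1(X)=F_2(Y)$ a.s.\ and the variation is noiseless, then $\psi_1\circ F_1^{-1}=\psi_2\circ F_2^{-1}$. The two margins then have the same $p$ and the same split. The Lemma gives $F_1=F_2$, and so $X=Y$.

\section{Comparison with the other indices}\label{sec4}

\subsection{Additive and rank-weighted inequality indices}

We consider the two classical families
\[
I_f(F)=\int f(x)\,dF(x),\qquad I^k(F)=\int k(F(x))\,dx,\qquad F\in\D .
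\]

In the \emph{additive} family, $f\in C^2(0,\infty)$ and $f''>0$. Because incomes are divided by their mean, the influence function is
\begin{equation}\label{psif}
\psi(x)=f(x)-I_f-b\,(x-1),\qquad b=\E\big(Xf'(X)\big).
\end{equation}
The generalized entropy indices are those with $f''(x)=cx^{a-2}$, where $c>0$ and $a\in\mathbb R$. They include the Theil index ($a=1$) and the mean logarithmic deviation ($a=0$). For them we allow all $F\in\D$ with $\E f(X)^2<\infty$. For the other functions $f$, margins with compact support in $(0,\infty)$ will be enough.

In the \emph{rank-weighted} family of Mehran \cite{mehran}, we take $k\in C^1[0,1]\cap C^2(0,1)$ with $k(0)=k(1)=0$ and $k''<0$. The influence function satisfies
\begin{equation}\label{psik}
\psi'(x)=-k'(F(x))-I^k .
\end{equation}
This family contains the Gini index and the S-Gini indices, for which $k(u)=(1-u)-(1-u)^\delta$ with $\delta>1$.

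\begin{theorem}\label{theoD}
\textup{(a)} An additive index has no nonzero noiseless variation if and only if it is a generalized entropy index.

\textup{(b)} Any two values taken on $\D$ by a rank-weighted index are joined by a noiseless variation.
\end{theorem}

\begin{proof}
\emph{Step 1: generalized entropy.} In \eqref{psif}, $b$ is the mean of $f'$ under the probability measure $x\,dF(x)$. So $b=f'(\xi)$ for some $\xi$ inside the support, and the lower end point of the noise law is
\[
m=\big\{f(\xi)-f'(\xi)(\xi-1)\big\}-I_f .
\]
The expression in braces has derivative $-f''(\xi)(\xi-1)$, so it decreases as $\xi$ moves away from $1$.

Up to a positive factor and an affine term, $f$ is $(x^a-1)/(a(a-1))$, $x\log x$ or $-\log x$. Then $I_f>0$ and, respectively,
\[
\xi^{a-1}=1+a(a-1)I_f,\qquad \xi=e^{I_f},\qquad \xi=1 .
\]
In each case $\xi$ is a function of $I_f$ that either stays at $1$ or moves monotonically away from $1$ as $I_f$ increases. Hence $m$ is a strictly decreasing function of $I_f$. The noise law therefore determines the index, and \eqref{same} applies.

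\emph{Step 2: a condition on chords.} Conversely, suppose that $I_f$ has no nonzero noiseless variation. Put $h(x)=xf'(x)$. It is enough to prove that
\begin{equation}\label{ode}
h(x)=a f(x)+\beta x+\beta_0
\end{equation}
for some constants. Indeed, differentiation gives $xf''=(a-1)f'+\beta$, and then $xf'''=(a-2)f''$.

Let $B$ be the interior of the interval of values of $\E h(X)$, over all compactly supported laws on $(0,\infty)$ with mean $1$. It is contained in the range of $f'$. If $B$ is empty, two-point laws show that $h$ is affine, and \eqref{ode} holds. Assume that $B\ne\emptyset$, and write $f[x,y]=(f(y)-f(x))/(y-x)$. We claim that, for each $b\in B$,
\begin{equation}\label{chord}
h[x,y]\ \text{ takes the same value for all pairs with } f[x,y]=b .
\end{equation}

Suppose that two pairs contradict this. Choose $F\in\D$ with $\E h(X)=b$, whose support is a compact interval of $(0,\infty)$ containing both pairs in its interior, and whose density is bounded below there. To get it, take two laws with values on either side of $b$, approximate them by such densities of mean $1$ on a common interval, and mix.

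For $b'$ near $b$, put
\[
\chi_{b'}(x)=f(x)-b'x-e(b'),\qquad e(b')=\min_{y>0}\,(f(y)-b'y).
\]
Let $x_\pm(t,b')$ be the two branches of the inverse of $\chi_{b'}$. The law of $T=\chi_b(X)$ is $\nu_-+\nu_+$, where $\nu_\pm$ is the part coming from the branch $x_\pm(\cdot,b)$. For $b'$ close to $b$, the function $x_\pm(\cdot,b')$ is defined on the compact support of $\nu_\pm$, and it tends uniformly to $x_\pm(\cdot,b)$ as $b'\to b$.

Our two pairs correspond to two levels of $\chi_b$. On short disjoint intervals $L_1,L_2$ around these levels, both $\nu_-$ and $\nu_+$ have densities bounded below. Moreover, the vectors
\[
v_j(b')=\int_{L_j}\big(x_+-x_-,\ h(x_+)-h(x_-)\big)(t,b')\,dt,\qquad j=1,2,
\]
are continuous in $b'$ and linearly independent at $b'=b$.

For small real $\eta_1,\eta_2$, add $(\eta_1\one_{L_1}+\eta_2\one_{L_2})\,dt$ to $\nu_+$ and subtract it from $\nu_-$. Let the law of $Y$ be the sum of the images of the two new measures under $x_\pm(\cdot,b')$. It has no atom, its support is a compact interval of $(0,\infty)$, and $\chi_{b'}(Y)$ has the law of $T$. Also,
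\[
\big(\E Y,\ \E h(Y)\big)=v_0(b')+\eta_1v_1(b')+\eta_2v_2(b'),
\]
where $v_0(b')\to(1,b)$ as $b'\to b$. So, for every $b'$ close to $b$, we can choose small $\eta_1,\eta_2$ that make this vector equal to $(1,b')$.

By \eqref{psif}, both $X$ and $Y$ then have the law of $T-\E T$ as their noise law. But $\E f(Y)=\E T+b'+e(b')$. This is a strictly concave function of $b'$, so it differs from $\E f(X)$ for some $b'$ arbitrarily close to $b$. By \eqref{same}, we have a nonzero noiseless variation. This contradiction proves \eqref{chord}.

\emph{Step 3: solving the condition.} Denote the value in \eqref{chord} by $\lambda(b)$. Shrinking the chord gives $\lambda(b)=h'((f')^{-1}(b))$, so $\lambda$ is continuous.

Let $b_1<b_2$ lie in a sufficiently small neighborhood of a given point of $B$. Choose $y$ with $b_1<f'(y)<b_2$, and then $x<y<z$ with $f[x,y]=b_1$ and $f[y,z]=b_2$. With $\theta=(y-x)/(z-x)$, the pair $(x,z)$ gives
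\[
\lambda(\theta b_1+(1-\theta)b_2)=\theta\lambda(b_1)+(1-\theta)\lambda(b_2).
\]
So in this neighborhood every chord of $\lambda$ meets the graph at an interior point. Then $\lambda$ is affine there, since a maximal open interval on which it differed from a chord would give a contradiction. Hence $\lambda(b)=ab+\beta$ on the interval $B$.

It follows that $u(x)=h(x)-af(x)-\beta x$ satisfies $u(x)=u(y)$ whenever $f[x,y]\in B$. Let us check that every $x$ has such a partner $y\ne x$.

If $f(0+)=\infty$, then $f[x,y]$ takes every value below $f'(\infty)$ except $f'(x)$, and so some value in $B$. If $f(0+)<\infty$, then $h(0+)=0$, because
\[
2\big(f(s)-f(s/2)\big)\le h(s)\le f(2s)-f(s).
\]
For the law of mean $1$ on $\{s,y\}$ with $s<1<y$, we then have $\E h(X)\to f'(y)$ as $s\to0$. Thus $B\supset(f'(1),f'(\infty))$, and $f[x,y]\in B$ for all large $y$.

Since $B$ is open, a partner of $x$ is also a partner of all the points near $x$. So $u$ is locally constant, hence constant. This is \eqref{ode}, and (a) is proved.

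\emph{Step 4: rank-weighted indices.} Let $\gamma$ be a value of $I^k$, and let $U$ be uniform on $(0,1)$. By \eqref{same}, it suffices to find, for every small $c>0$, a member of $\D$ with index $\gamma$ whose noise law is that of $c(U^2-1/3)$.

Concavity gives $0<\gamma<-k'(1)$ and $k'(0)>0$. So $k'(p)=-\gamma$ for some $p\in(0,1)$. For $0<\varepsilon<1-p$, put
\[
\varphi_\varepsilon(u)=\Big(\frac{p-u}{1-\varepsilon}\Big)^2\ \text{ on }[0,p],\qquad
\varphi_\varepsilon(u)=\min\Big(\frac{u-p}{\varepsilon},\,u\Big)^2\ \text{ on }[p,1].
\]
For $s\in[0,1]$, the set $\{\varphi_\varepsilon\le s^2\}$ has length $\min((1-\varepsilon)s,p)+\max(\varepsilon s,s-p)=s$. So $\varphi_\varepsilon(U)$ has the law of $U^2$.

The function $g_\varepsilon(u)=\varphi_\varepsilon'(u)/(k'(p)-k'(u))$ is a.e.\ positive and bounded. As $\varepsilon\to0$, it stays bounded outside each neighborhood of $p$, while its integral over $[p,p/(1-\varepsilon)]$ is of order $1/\varepsilon$. Hence $c_\varepsilon=\gamma/\int_0^1 kg_\varepsilon\,du$, which is continuous in $\varepsilon$, tends to $0$. Also,
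\[
c_\varepsilon\int_0^1(1-u)g_\varepsilon(u)\,du\longrightarrow\frac{\gamma(1-p)}{k(p)}<1,
\]
where the inequality comes from $0=k(1)<k(p)+k'(p)(1-p)$.

For small $\varepsilon$, the function $Q$ with $Q'=c_\varepsilon g_\varepsilon$ and $\int_0^1Q\,du=1$ is therefore positive, continuous and strictly increasing on $[0,1]$. It is the quantile function of a member of $\D$, whose index is $\int k\,dQ=\gamma$. By \eqref{psik}, $(\psi\circ Q)'=c_\varepsilon\varphi_\varepsilon'$, so $\psi\circ Q=c_\varepsilon(\varphi_\varepsilon-1/3)$. As $c_\varepsilon$ takes every small positive value, (b) follows.
\end{proof}

The conclusion of Step 1 extends to the Atkinson indices, which are smooth functions of generalized entropy indices with nonzero derivative.

\subsection{Mutual influence with the GPI}

In this subsection each income is measured in units of the poverty line of its date, and the means are denoted by $\mu_i$. We assume that the proportions of poor $H_i=F_i(1)$ lie in $(0,1)$. Consider
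\[
J(F)=\int_0^1\Phi\big(F(t),F(1)\big)\,d\Lambda(t),
\]
where $\Lambda$ is continuous and strictly increasing on $[0,1]$. The function $\Phi(u,v)$ is $C^1$ on $\{0\le u\le v\le1,\ v>0\}$, with $\partial_1\Phi>0$ for $u<v$ and $\partial_2\Phi\ge0$. This form covers the main members of the GPI class:
\begin{itemize}
\item the Foster--Greer--Thorbecke index of order $a>0$, with $\Phi=u$ and $\Lambda(t)=-(1-t)^a$;
\item the Shorrocks index, with $\Phi=2u-u^2$ and $\Lambda(t)=t$;
\item the Kakwani index of order $\kappa\ge1$, with $\Phi=v-v(1-u/v)^{\kappa+1}$ and $\Lambda(t)=t$, which is the Sen index for $\kappa=1$.
\end{itemize}

\begin{theorem}\label{theoE}
If $\sigma_{\Delta J}=0$, then $\min(X,1)=\min(Y,1)$ a.s., and so $\Delta J_n=\Delta J=0$. If $\Delta GI\ne0$ and $\sigma_{\Delta GI}=0$, then $\sigma_{\Delta J}>0$, and the ratio $R_n=\Delta J_n/\Delta GI_n$ satisfies
\[
\sqrt n\,(R_n-R)\to_d\mathcal N\big(0,\ \sigma_{\Delta J}^2/(\Delta GI)^2\big).
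\]
\end{theorem}

\begin{proof}
Up to an additive constant, the influence function of $J$ at $F_i$ is
\[
j_i(x)=\one_{x\le1}\Big\{\int_x^1\partial_1\Phi(F_i,H_i)\,d\Lambda+\int_0^1\partial_2\Phi(F_i,H_i)\,d\Lambda\Big\}.
\]
It is positive and strictly decreasing on $[0,1)$, and zero on $(1,\infty)$.

Suppose that $\sigma_{\Delta J}=0$, so that $j_1(X)-j_2(Y)$ is a.s.\ constant. Both variables have essential infimum $0$, so they are equal. Hence the same households are poor at both dates, and $H_1=H_2=H$. With $Q_i=F_i^{-1}$, the nonincreasing functions $j_i\circ Q_i$ have the same law under Lebesgue measure, so they agree on $(0,H)$. Taking Stieltjes differentials gives
\[
\partial_1\Phi(u,H)\,d\Lambda(Q_1(u))=\partial_1\Phi(u,H)\,d\Lambda(Q_2(u)),\qquad 0<u<H .
\]
Since the $Q_i$ are continuous and $Q_1(H)=Q_2(H)=1$, we get $Q_1=Q_2$ on $(0,H]$. So $F_1=F_2$ on $[0,1]$ and $j_1=j_2$. Therefore $X=Y$ among the poor.

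Suppose that, in addition, $\sigma_{\Delta GI}=0$. The two Gini influence functions then agree on the interval of poor incomes. Their derivatives give
\[
\frac{2u-1-G_1}{\mu_1}=\frac{2u-1-G_2}{\mu_2},\qquad 0<u<H,
\]
whence $\mu_1=\mu_2$ and $G_1=G_2$. So a nonzero noiseless variation of the Gini index forces $\sigma_{\Delta J}>0$. The limit law follows from \eqref{clt} and Slutsky's lemma, since $\Delta GI_n-\Delta GI=O_p(1/n)$ by Theorem \ref{theoC}.
\end{proof}

\section{Final Comments}\label{sec5}

For the generalized entropy and poverty indices, a nonzero variation guarantees a non-degenerate Gaussian limit. For the Gini index it does not, and the positivity of $\sigma_{\Delta GI}$ is a separate hypothesis.

An exactly noiseless law is carried by the set $\{\psi_1(x)=\psi_2(y)\}$, which consists of four monotone arcs. So the hypothesis holds whenever the copula has an absolutely continuous part. It does not hold uniformly, however. Copulas with positive bounded densities are weakly dense, and for fixed margins the variance in \eqref{clt} is weakly continuous in the copula. For two margins with the same noise law, $\sigma_{\Delta GI}$ can thus be made arbitrarily small with such copulas while $\Delta GI$ stays fixed.

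We have determined the exact reachable set only for the Gini index. Its analogue for the other rank-weighted indices remains open, as does the description of all the laws for which the ratio $R$ itself is noiseless.

\end{document}
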